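# Multi-Resolution Streaming in Peer-to-Peer Networks with In-Order Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the delivery of a layered memoryless source over a fully connected peer-to-peer network with arbitrary upload capacities, when each node already caches part of the layers it demands. A cache is *in order* if it consists of the first few layers and an arbitrary part, coded or uncoded, of the next. For in-order caches we determine the capacity region under arbitrary coding, prove an exponential strong converse, and show that coding one layer at a time is optimal. Routing suffices if these caches consist of whole layers, and can otherwise lose an unbounded factor. The order condition is sharp: every cache that violates it belongs to a four-node network in which the characterization fails. The case of independent layers, one source and empty peer caches was solved by Karagöz, Yavuz, Ho and Effros.

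## I. Introduction

We study a peer-to-peer system that distributes a layered stream, such as scalable video [1], to peers demanding different numbers of layers. Peers need not start empty. One may have stored a low resolution and now want a higher one, another may be partway through a layer, and several may act as seeds. Stored data can be uploaded to other peers, and it can also be used to decode coded transmissions.

The network follows the uplink-sharing model of [2], in which any node can send to any other and only the total upload of each node is limited. An instance specifies a demand and a cache for every node. The task is to determine which upload capacities suffice to meet all demands.

A scheme may use routing alone, code each layer separately, or code across layers. The second class is described by a linear program, because a single multicast is governed by cut conditions, even with correlated sources [8]–[10]. Cut conditions do not describe the third class. Caches add a further difficulty, since one sum of packets can serve peers that lack different packets, as in index coding [13].

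For one source and one layer, routing is optimal by the work of Li, Chou and Zhang [3] and Chiu et al. [4]. Sengupta et al. [5] extend this to several sessions whose groups are pairwise identical or disjoint. For layered streams, Ponec et al. [6] show that routing matches coding within layers. The closest work is that of Karagöz, Yavuz, Ho and Effros [7], who find the capacity region under arbitrary coding and achieve it by routing. In all of these results each stream starts at a single node. Peers with initial data appear in cooperative data exchange, including versions with helpers [11] and nested groups [12], but there each transmission is a broadcast.

In this paper we extend the capacity theorem of [7] to correlated layers and arbitrary in-order caches, each contained in its owner's demand. No node needs to hold the whole stream. Routing is no longer optimal, but coding one layer at a time is, and outside the resulting region the success probability of every code decays exponentially (Theorems 1 and 2). Routing remains optimal for in-order caches made of whole layers (Corollary 2). The characterization does not extend to any larger class of caches (Theorem 3).

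## II. Problem Definition

The nodes form a set $V=\{1,\dots,k\}$ with $k\ge2$. The layers $x=(x_1,\dots,x_n)$ have finite alphabets and an arbitrary joint distribution $P$. We write $x_{\le j}=(x_1,\dots,x_j)$ and $x_{<j}=x_{\le j-1}$. An empty tuple is a constant, and logarithms are to base two.

Node $v$ has an upload capacity $C_v\ge0$ and a resolution $r_v\in\{0,\dots,n\}$. It demands $x_{\le r_v}$ and holds a cache $s_v$, which is a function of $x_{\le r_v}$. Put
$$X_j=\{v: r_v\ge j\},\qquad s_B=(s_v)_{v\in B}.$$
We assume that $X_n\ne\emptyset$ and that $s_V$ determines $x$. A source is a node with $r_v=n$ and $s_v=x$.

**Definition 1.** The cache $s_v$ is *in order* if there is an $l_v\in\{0,\dots,r_v\}$ such that $s_v$ determines $x_{<l_v}$ and is determined by $x_{\le l_v}$. We fix one such $l_v$.

For example, a peer has an in-order cache if it finishes each layer before starting the next and collects arbitrary packets, or linear combinations of packets, within a layer.

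A code of blocklength $N$ acts on $N$ independent copies $x^N$ of $x$, as follows.

*i)* Node $v$ initially knows $s_v^N$.

*ii)* There is a finite sequence of transmissions $\tau=1,2,\dots$. The sender $u_\tau$, the receiver and the alphabet $\mathcal Y_\tau$ of each are fixed in advance. The symbol $Y_\tau\in\mathcal Y_\tau$ is any function of the sender's cache and earlier receptions.

*iii)* With $\beta_\tau=\log|\mathcal Y_\tau|$, the upload of node $u$ is $b_u=\sum_{\tau:u_\tau=u}\beta_\tau$.

*iv)* The code succeeds if every node $v$ finally outputs $x_{\le r_v}^N$.

Random codes need no separate treatment, since their randomness can be fixed at its best value. A vector $C$ is *achievable* if, for every $\epsilon>0$ and all large $N$, some code has $b_u\le N(C_u+\epsilon)$ for all $u$ and succeeds with probability at least $1-\epsilon$. The *capacity region* is the set of achievable $C$. One may equivalently fix $C$ and ask which sources can be delivered, as is done in [7].

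For a vector $z$ we write $z(B)=\sum_{v\in B}z_v$. For rates $f$ on the links between distinct nodes, $f(A\to B)$ is the total rate on links from $A$ to $B$. We write $B^c=V\setminus B$ and omit braces around single nodes.

## III. Approach

All caches are assumed to be in order until Section VI. The lemmas of this section and the next are proved in the Appendix.

A natural first attempt is to look for link rates under which every set of nodes receives as much information as it lacks. This is not sufficient. Take two independent one-bit layers and a source of capacity 2. Add two peers of resolution 1 and capacity 2, and two peers of resolution 2 and capacity 0, all with empty caches. Unit rates from the source to the first pair, and from the first pair to the second, satisfy every such cut. Yet these capacities are not achievable, as we check after Corollary 2.

We therefore impose the cuts separately for each layer. Let
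$$h_j(B)=H(x_j\mid x_{<j},s_B).\tag{1}$$

**Definition 2.** A *layer-$j$ allocation* is a set of nonnegative link rates $f$ with
$$f(B^c\to B)\ge h_j(B)\quad\text{whenever }B\cap X_j\ne\emptyset.\tag{2}$$
The region $\mathcal R$ consists of all $C$ for which there are layer-$j$ allocations $f_j$, $1\le j\le n$, with
$$\sum_{j=1}^n f_j(u\to V)\le C_u\quad\text{for all }u.\tag{3}$$

For a fixed layer $j$, define the truncated cache $c_v$ to be $s_v$ if $l_v\le j$, and $x_{\le j}$ if $l_v>j$. Either $c_v=s_v$ or both determine $x_j$. They are therefore interchangeable as conditioning variables in any entropy of $x_j$ or mutual information with $x_j$. Since $c_B$ is a function of $x_{\le j}$,
$$h_j(B)=H(x_j\mid x_{<j},c_B)=H(x_j\mid x_{<j})-H(c_B\mid x_{<j}).\tag{4}$$
Thus $h_j$ is nonincreasing and supermodular, and $h_j(V)=0$.

The first lemma is the known multicast theorem for correlated sources [8]–[10], in the form we need.

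**Lemma 1.** Suppose that every node of $X_j$ knows $x_{<j}^N$. Let $f$ be a layer-$j$ allocation and let $\epsilon>0$. Then $x_j^N$ can be delivered to all of $X_j$, with error probability tending to zero, using at most $N(f(u\to v)+\epsilon)$ bits on each link $(u,v)$.

The main task is the converse: from a code that mixes layers, we must produce one allocation per layer. As in the cost formulation of network coding [14], it is enough to do so for each choice of prices on the capacities. Here only the order of the prices matters. For a numbering of the nodes, put
$$T_t=\{1,\dots,t\},\qquad S_t=\{t+1,\dots,k\}.$$

**Lemma 2.** Let $b\in\mathbb R^V$. Suppose that for every numbering of the nodes there are layer-$j$ allocations $f_j$ such that $\sum_j f_j(S_t\to V)\le b(S_t)$ for $0\le t<k$. Then $b\in\mathcal R$.

Think of the nodes as numbered from cheapest to most expensive. In the allocations we construct, the cheapest node $m$ that demands the layer collects it, and node 1 acts as a relay. The relay receives rate $y_v$ from the cache of each node $v$, and a further rate $e$ from node $m$. Node $m$ then supplies the rate $\rho_v$ that $v$ cannot obtain from the relay.

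**Lemma 3.** Fix $j$, and let $h=h_j$ and $m=\min X_j$. Let $e$ and $y_v,\rho_v$ $(v\in X_j)$ be nonnegative. Put $y_v=0$ for $v\notin X_j$, and $a=y(V)+e$. Suppose that $a=0$ if $m=1$, and that
$$h(B)-a+y(B)\le\rho_v\le h(v)\quad\text{whenever }v\in B\cap X_j.\tag{5}$$
Then there is a layer-$j$ allocation $f$ with
$$
\begin{aligned}
f(V\to V)&=a+\sum_{v\in X_j}h(v),\\
f(S_t\to V)&\le a+e+\sum_{v\in X_j}\rho_v &&(1\le t<m),\\
f(S_t\to V)&=\max_{B\supseteq T_t}\,[h(B)+y(B\cap S_t)] &&(m\le t<k).
\end{aligned}\tag{6}
$$

In the next section we obtain $y$, $e$ and $\rho$ from the transmissions of an arbitrary code.

## IV. Converse Bound for the Capacity Region

This section shows that no code works outside $\mathcal R$. The matching scheme is given in Section V.

**Theorem 1.** Suppose that all caches are in order and $C\notin\mathcal R$. Then there are $\epsilon,\gamma>0$ such that, for all large $N$, every code with $b_u\le N(C_u+\epsilon)$ for all $u$ succeeds with probability at most $2^{-\gamma N}$.

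*Proof.* **Step 1: codes without errors.** We first show that, for any distribution $P$, every code of blocklength one that always succeeds has $b\in\mathcal R$.

Fix a numbering of the nodes and let $m_j=\min X_j$. Let $K_v^\tau$ consist of the cache of $v$ and its receptions before transmission $\tau$, and let $K_v$ be the final value. Put
$$Z_t^\tau=(K_1^\tau,\dots,K_t^\tau),\qquad Z_t=(K_1,\dots,K_t).$$
A sum over $\tau:A\to B$ runs over the transmissions with sender in $A$ and receiver in $B$. Write
$$I_j(U\mid W)=I(x_j;U\mid x_{<j},W).$$
Every variable in the code is a function of $x$. The chain rule over layers therefore gives
$$H(U\mid W,x_{\le r})=\sum_{j>r}I_j(U\mid W).\tag{7}$$
Transmissions inside $T_t$ add no information to $Z_t^\tau$, so the chain rule over time gives
$$I(U;Z_t\mid W,s_{T_t})=\sum_{\tau:S_t\to T_t}I(U;Y_\tau\mid W,Z_t^\tau).\tag{8}$$

If $0\le t<m_j$, then no node of $T_t$ demands layer $j$, and $s_{T_t}$ is a function of $x_{<j}$. For these $t$ define
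$$
\begin{aligned}
a_j(t)&=I_j(Z_t),\\
e_j(t)&=\sum_{\tau:S_t\to T_t}I_j(Y_\tau\mid Z_t^\tau,s_{u_\tau}),\\
\varphi_j(t)&=a_j(t)+e_j(t)+\sum_{v\in X_j}H(x_j\mid x_{<j},Z_t,s_v).
\end{aligned}
$$
Here $a_j(t)$ is the information about layer $j$ that reaches $T_t$, and $e_j(t)$ is the part of it not explained by the senders' own caches. For $1\le t<k$ define also
$$\Delta_t=\sum_{\tau:S_t\to T_t}\big[\beta_\tau-H(Y_\tau\mid Z_t^\tau)\big].$$
Every term of this sum is nonnegative. It measures the redundant traffic entering $T_t$.

The next two lemmas bound the uploads of the code from below. They play the roles of Lemmas 4 and 5 of [7]. To obtain the terms $e_j(t)$ we follow the transmissions one at a time, a device used for other cyclic networks in [15], [16].

**Lemma 4.**
$$b(V)\ge\sum_{j=1}^n\Big[a_j(m_j-1)+\sum_{v\in X_j}h_j(v)\Big].$$

**Lemma 5.** For $1\le t<k$,
$$b(S_t)\ge\Delta_t+\sum_{j:\,m_j\le t}h_j(T_t)+\sum_{j:\,m_j>t}\varphi_j(t).$$

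The same quantities bound the uploads of suitable allocations from above. Let $\lambda_t=\max_{v\le t}l_v$.

**Lemma 6.** For every $j$ and every $i$ with $0\le i<m_j$, there is a layer-$j$ allocation $f$ with
$$
\begin{aligned}
f(V\to V)&=a_j(i)+\sum_{v\in X_j}h_j(v),\\
f(S_t\to V)&\le\varphi_j(i) &&(1\le t<m_j),\\
f(S_t\to V)&\le h_j(T_t)+\Delta_t\,\mathbf 1[j=\lambda_t] &&(m_j\le t<k).
\end{aligned}
$$

If $m_j=1$, take $i_j=0$. Otherwise let $i_j$ minimize $\varphi_j$ over $\{1,\dots,m_j-1\}$. Let $f_j$ be the allocation given by Lemma 6 for $i=i_j$.

Since $a_j(i_j)\le a_j(m_j-1)$, Lemma 4 gives $\sum_jf_j(V\to V)\le b(V)$. Now let $1\le t<k$. We have $\varphi_j(i_j)\le\varphi_j(t)$ whenever $m_j>t$, and at most one layer has $j=\lambda_t$. By Lemma 5,
$$\sum_jf_j(S_t\to V)\le\Delta_t+\sum_{j:\,m_j\le t}h_j(T_t)+\sum_{j:\,m_j>t}\varphi_j(t)\le b(S_t).$$
The numbering was arbitrary, so Lemma 2 gives $b\in\mathcal R$.

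**Step 2: codes with errors.** We condition on success, following the change-of-measure method of [17], [18]. Since $\mathcal R$ is closed, we can choose $\epsilon>0$ with
$$C+(1+2nk)\epsilon\,(1,\dots,1)\notin\mathcal R.\tag{9}$$
Call a block $x^N$ *good* if it has positive probability and
$$-\log P^N(x_j^N\mid x_{<j}^N,s_B^N)\ge N(h_j(B)-\epsilon)\quad\text{for all }j\text{ and }B.$$
By Hoeffding's inequality, there is $\gamma'>0$ such that for large $N$ a block fails to be good with probability at most $2^{-\gamma'N}$.

Given a code as in the theorem, let $E$ be the set of good blocks on which it succeeds. Suppose that $P^N(E)\ge2^{-\epsilon N}$, and let $Q$ be $P^N$ conditioned on $E$. Then $D(Q\|P^N)\le\epsilon N$. For $U=x_j^N$ and $W=(x_{<j}^N,s_B^N)$,
$$H_Q(U\mid W)=\mathbb E_Q[-\log P^N(U\mid W)]-D(Q_{U|W}\|P^N_{U|W}\mid Q_W)\ge N(h_j(B)-2\epsilon),$$
because the conditional divergence is at most $D(Q\|P^N)$.

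Regard a whole block as one source symbol with distribution $Q$. The caches are still in order, they still determine the source, and the code always succeeds. Step 1 gives allocations for $Q$ whose total upload at each node $u$ is at most $b_u$.

Divide these allocations by $N$ and add $2\epsilon$ to every link in every layer. At least one link enters each nonempty set $B\ne V$, and $h_j(V)=0$, so the new rates satisfy (2) for $P$. The upload of $u$ is at most $C_u+\epsilon+2nk\epsilon$, which contradicts (9).

Hence $P^N(E)<2^{-\epsilon N}$, and the code succeeds with probability at most $2^{-\epsilon N}+2^{-\gamma'N}$. Any positive $\gamma<\min(\epsilon,\gamma')$ proves the theorem. ∎

## V. A Layer-by-Layer Scheme that Achieves the Capacity Region

We now match Theorem 1 by delivering the layers one after another.

**Theorem 2.** If all caches are in order, every $C\in\mathcal R$ is achievable by coding one layer at a time.

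*Proof.* Take allocations $f_j$ satisfying (3). For $j=1,\dots,n$, run the code of Lemma 1 for $f_j$, with $\epsilon/(nk)$ in place of $\epsilon$. Since the sets $X_j$ are nested, every node of $X_j$ already has estimates of the lower layers, and it uses them in place of $x_{<j}^N$. Node $u$ uploads at most $N(C_u+\epsilon)$ bits. The probability that the first error occurs in stage $j$ is at most the error probability of that stage with correct inputs, which tends to zero. ∎

Theorems 1 and 2 together give the main result.

**Corollary 1.** If all caches are in order, then $C$ is achievable if and only if there are nonnegative link rates $f_1,\dots,f_n$ with
$$
\begin{aligned}
\sum_j f_j(u\to V)&\le C_u &&\text{for all }u,\\
f_j(B^c\to B)&\ge H(x_j\mid x_{<j},s_B) &&\text{for all }j\text{ and all }B\text{ with }B\cap X_j\ne\emptyset.
\end{aligned}
$$

Coding within a layer cannot be avoided. Let a single layer consist of $d$ independent uniform bits. Take $d$ peers of capacity zero, the $i$th of which lacks only bit $i$. A source of capacity 1 can send the sum of the bits modulo two to a helper of resolution 0 and capacity $d$, which forwards it to all $d$ peers. Under routing the source must upload every bit, and so needs capacity $d$.

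For whole-layer caches, Corollary 1 reduces the problem to single multicasts, and the trees of [3], [4] suffice.

**Corollary 2.** Suppose that $s_v=x_{\le l_v}$ for all $v$ and that $L_j=H(x_j\mid x_{<j})>0$ for all $j$. Let $A_j=\{v:l_v\ge j\}$ and $d_j=|X_j\setminus A_j|$. Then $C$ is achievable if and only if, for all $w\in\mathbb R_{\ge0}^V$,
$$\sum_vw_vC_v\ge\sum_{j:\,d_j\ge1}L_j\Big[\min_{v\in A_j}w_v+\min\Big\{(d_j-1)\min_{v\in X_j}w_v,\ d_j\min_{v\in V}w_v\Big\}\Big].\tag{10}$$
Every such $C$ is achieved by routing the compressed layers along trees of depth at most two.

*Proof.* Fix $w$ and a layer with $d_j\ge1$, and drop the index $j$. Here $h(B)=L$ if $B\cap A=\emptyset$, and $h(B)=0$ otherwise. Let $\alpha\ge\alpha'\ge\alpha''$ be the minima of $w$ on $A$, $X$ and $V$.

For an allocation $f$, put $g=\min\{L,f(X\to X^c)\}$. Apply (2) to $A^c$, and to $X^c\cup\{v\}$ and $\{v\}$ for each $v\in X\setminus A$. This gives
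$$f(A\to V)\ge L,\qquad f(X\to V)\ge g+d(L-g),\qquad f(V\to V)\ge g+dL.$$
Therefore
$$\sum_uw_uf(u\to V)\ge(\alpha-\alpha')L+(\alpha'-\alpha'')\big(g+d(L-g)\big)+\alpha''(g+dL).$$
The right side is affine in $g\in[0,L]$. Its values at the endpoints are $L(\alpha+(d-1)\alpha')$ and $L(\alpha+d\alpha'')$. Summing over the layers and using Corollary 1 shows that (10) is necessary.

Conversely, each bracket in (10) is the price of a tree of depth at most two. Start at the cheapest node of $A$ and let the cheapest node of $X$ distribute the data. This costs $\alpha+(d-1)\alpha'$. If $d\alpha''<(d-1)\alpha'$, the cheapest node of $V$ lies outside $X$, and distributing through it costs $\alpha+d\alpha''$.

The capacity vectors that support a fractional packing of trees of depth at most two, at rates $L_j$, form a polyhedron closed under increasing coordinates. If $C$ satisfies (10), no nonnegative $w$ separates $C$ from this polyhedron, so $C$ belongs to it. Finally, all nodes of $A_j$ compress layer $j$ to rate arbitrarily close to $L_j$ with the same source code, conditioned on the lower layers. The resulting bits are routed along the trees. ∎

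With independent layers, one source and empty peer caches, Corollary 2 recovers the routing theorem of [7], where that region is written in closed form. In the example of Section III, give price 1 to the two peers of resolution 1 and price 2 to the other nodes. Then (10) would require $8\ge5+4$, so those capacities are not achievable.

## VI. Caches that Are Not in Order

A single cache that is out of order can invalidate Corollary 1, whatever that cache is.

**Theorem 3.** Let $s$ be a function of $x_{\le r}$ that is not in order as the cache of a node of resolution $r$. There is a network consisting of that node and three nodes with in-order caches in which some achievable $C$ lies outside $\mathcal R$.

*Proof.* Let $l$ be least such that $x_{\le l}$ determines $s$. Since $s$ is not in order, it does not determine $x_{<l}$. With $i=l-1$ we thus have
$$H(x_{\le i}\mid s)>0,\qquad H(s\mid x_{\le i})>0.$$
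Put $M=H(x_{\le r}\mid s)$ and $M'=H(x_{\le r}\mid x_{\le i})$. Take peers $p$ and $p'$ of resolution $r$ and capacity zero, with caches $s$ and $x_{\le i}$. Add a source of capacity $\max(M,M')$ and a helper of resolution 0 with twice that capacity.

By Slepian–Wolf binning [19], one bin index of $x_{\le r}^N$ at any rate above $\max(M,M')$ lets both peers decode. The source sends this index to the helper, which forwards it to both. Thus $C$ is achievable.

Now suppose that $C\in\mathcal R$. For $j\le i$, apply (2) to the set consisting of the helper and $p$. For $i<j\le r$, apply it to the helper and $p'$. Only the source can send into these sets, so its capacity is at least
$$H(x_{\le i}\mid s)+M'=M+H(s\mid x_{\le i})>\max(M,M'),$$
a contradiction. ∎

## VII. Conclusion

For fully connected upload-constrained networks in which each node holds an in-order cache of layers it demands, the capacity region is given by a linear program with separate cut conditions for each layer. An exponential strong converse holds. Coding within a layer can be essential, while coding across layers gains nothing. Every other cache of demanded layers admits a network in which this description fails. We have not determined the capacity region for such caches, for caches above a node's own resolution, or for networks that also limit downloads.

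## Appendix

### Proof of Lemma 1

We give the usual random binning argument, to make clear that cycles cause no difficulty. Write $h=h_j$. A node $v\in X_j$ uses the input $\xi_v=(x_{<j},c_v)$, and the other nodes use no input. If $B$ meets $X_j$, then $H(x_{\le j}\mid\xi_B)=h(B)$. Choose an integer $R>k$ with
$$(1-k/R)(h(B)+\epsilon/2)\ge h(B)+\epsilon/4\quad\text{for all }B.$$

The code has $R$ rounds. A node's *view* consists of its input block and its receptions so far. In each round, each link $(u,v)$ carries $\lceil N(f(u\to v)+\epsilon/2)/R\rceil$ bits. These bits are a uniformly random function of the view of $u$ at the start of the round, and the functions are independent across links and rounds. The rate bound holds for large $N$.

Call a value $z$ of $x_{\le j}^N$ *typical* if it has positive probability and $P^N(z\mid\xi_B^N)\ge2^{-N(h(B)+\epsilon/8)}$ for every $B$ meeting $X_j$. The true block is typical with probability tending to one. Each node of $X_j$ outputs the typical block consistent with its final view, if there is exactly one.

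Fix distinct typical blocks $z,z'$ and a node $v\in X_j$. Let $B_i$ be the set of nodes whose views after $i$ rounds agree under $z$ and $z'$. Then $B_0\supseteq\dots\supseteq B_R$. Also $B_0\ne V$, since $h(V)=0$. Node $v$ confuses the two blocks only if $v\in B_R$.

Fix a chain with $v\in B_R$. In at least $R-k$ rounds we have $B_i=B_{i-1}$. In each such round, the random function on every link entering $B_i$ takes the same value at two different arguments. Given the earlier rounds, this has probability at most
$$2^{-N(f(B_i^c\to B_i)+\epsilon/2)/R}\le2^{-N(h(B_0)+\epsilon/2)/R}.$$
The chain therefore occurs with probability at most $2^{-N(h(B_0)+\epsilon/4)}$.

For given $z$ and $B_0$, there are at most $2^{N(h(B_0)+\epsilon/8)}$ typical blocks $z'$. The number of chains does not depend on $N$. By the union bound the average error probability tends to zero, and some choice of the functions does at least as well. ∎

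### Proof of Lemma 2

The set $\mathcal R$ is a nonempty polyhedron closed under increasing coordinates. If $b\notin\mathcal R$, there is thus a vector $w\ge0$ with $w\cdot b<w\cdot C$ for all $C\in\mathcal R$. Number the nodes so that $w_1\le\dots\le w_k$, and put $w_0=0$. The allocations for this numbering define a point $C\in\mathcal R$ by $C_u=\sum_jf_j(u\to V)$. But then
$$w\cdot C=\sum_{t=0}^{k-1}(w_{t+1}-w_t)C(S_t)\le\sum_{t=0}^{k-1}(w_{t+1}-w_t)b(S_t)=w\cdot b,$$
a contradiction. ∎

### Proof of Lemma 3

We first choose the rates $q_v$ at which node $m$ collects data directly, by the greedy rule for supermodular functions [20]. Let
$$G(B)=\max_{B'\supseteq B}\,[h(B')-y(V\setminus B')].$$
The function $G$ is nonincreasing, and $G(V)=0$. It is also supermodular: the bracket is supermodular, and the union and intersection of maximizers for $B_1$ and $B_2$ are admissible for $B_1\cup B_2$ and $B_1\cap B_2$.

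Put $q_t=0$ for $t\le m$, and $q_t=G(T_{t-1})-G(T_t)\ge0$ for $t>m$. Then $q(S_t)=G(T_t)$ for $t\ge m$. We claim that every $B$ containing $m$ satisfies
$$q(B^c)+y(B^c)\ge h(B),\tag{11}$$
$$q(B)\le h(m)-h(B).\tag{12}$$
Adding nodes smaller than $m$ to $B$ changes none of these terms, so assume $B\supseteq T_m$. By supermodularity,
$$h(B)-y(B^c)\le G(B)=\sum_{t\notin B}\big[G(B\cup T_{t-1})-G(B\cup T_t)\big]\le\sum_{t\notin B}q_t,$$
which is (11).

For (12), take $t\in B$ with $t>m$, and let $B'$ attain $G(T_{t-1})$. The set $B'\cup\{t\}$ is admissible for $G(T_t)$, so
$$q_t\le h(B')-h(B'\cup\{t\})\le h(B\cap T_{t-1})-h(B\cap T_t).$$
The second inequality follows from supermodularity if $t\notin B'$, and from monotonicity otherwise. Summing over $t$ gives $q(B)\le h(T_m)-h(B)=h(m)-h(B)$. In particular, $q(V)\le h(m)$.

Define $f$ by adding the following rates.

1. Each $v>m$ sends $q_v$ to node $m$.
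2. Each $v\ge m$ sends $y_v$ to node 1, and node $m$ sends a further $e$ to node 1.
3. Node 1 sends $h(m)-q(V)$ to node $m$.
4. To each $v\in X_j\setminus\{m\}$, node $m$ sends $\rho_v$ and node 1 sends $h(v)-\rho_v$.

All these rates are nonnegative. If $m=1$, then $a=0$ and $q(V)=G(T_1)=h(1)$, so items 2 and 3 vanish and no node sends to itself.

Let $B$ meet $X_j$. We check (2) in four cases.

*i)* If $m\in B$ and $1\in B$, the rate entering $B$ is at least $q(B^c)+y(B^c)$. Apply (11).

*ii)* If $m\in B$ and $1\notin B$, it is at least $q(B^c)+h(m)-q(V)=h(m)-q(B)$. Apply (12).

*iii)* If $m\notin B$ and $1\notin B$, any $v\in B\cap X_j$ receives $h(v)\ge h(B)$ from outside $B$.

*iv)* If $m\notin B$ and $1\in B$, node 1 receives $a-y(B)$ from outside $B$, and any $v\in B\cap X_j$ receives $\rho_v$ from node $m$. Apply (5).

It remains to prove (6). Adding the four items gives its first line. For $1\le t<m$,
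$$f(S_t\to V)=q(V)+a+\sum_{v\in X_j\setminus\{m\}}\rho_v.$$
By (5),
$$q(V)=G(T_m)=e+\max_{B\supseteq T_m}[h(B)-a+y(B)]\le e+\rho_m,$$
which gives the second line. For $t\ge m$, we have $f(S_t\to V)=q(S_t)+y(S_t)=G(T_t)+y(S_t)$, which is the third. ∎

### Proof of Lemma 4

Node $v$ receives at least $H(K_v\mid s_v)$ bits. Since $K_v$ determines $x_{\le r_v}$, which in turn determines $s_v$,
$$
\begin{aligned}
H(K_v\mid s_v)&=H(x_{\le r_v}\mid s_v)+H(K_v\mid x_{\le r_v})\\
&\ge\sum_{j\le r_v}h_j(v)+H(K_v\mid Z_{v-1},x_{\le r_v})\\
&=\sum_{j\le r_v}h_j(v)+\sum_{j>r_v}I_j(K_v\mid Z_{v-1}),
\end{aligned}
$$
where the last step is (7). Sum over $v$, and in the last sum keep only the terms with $v<m_j$, all of which have $j>r_v$. The total number of bits received is $b(V)$, and
$$\sum_{v<m_j}I_j(K_v\mid Z_{v-1})=I_j(Z_{m_j-1})=a_j(m_j-1).\qquad∎$$

### Proof of Lemma 5

We split the upload of $S_t$ according to whether the receiver lies in $T_t$ or in $S_t$. By (8) with $U=x$, followed by (7),
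$$\sum_{\tau:S_t\to T_t}\beta_\tau=\Delta_t+H(Z_t\mid s_{T_t})=\Delta_t+\sum_jI_j(Z_t\mid s_{T_t}).$$
If $m_j\le t$, then $Z_t$ determines $x_j$. If $m_j>t$, then $x_{<j}$ determines $s_{T_t}$. Hence
$$\sum_{\tau:S_t\to T_t}\beta_\tau=\Delta_t+\sum_{j:\,m_j\le t}h_j(T_t)+\sum_{j:\,m_j>t}a_j(t).\tag{13}$$

Next fix $v\in S_t$ and follow the quantity $H(K_v^\tau\mid Z_t^\tau,s_v)$, which starts at zero.

- A transmission from $S_t$ to $v$ increases it by at most $\beta_\tau$.
- A transmission from $T_t$ to $v$ leaves it unchanged, because $Z_t^\tau$ determines $Y_\tau$.
- A transmission from $v$ to $T_t$ decreases it by exactly $H(Y_\tau\mid Z_t^\tau,s_v)$, because $K_v^\tau$ determines $Y_\tau$.
- Any other transmission leaves $K_v^\tau$ unchanged and can only add to the conditioning.

It follows that
$$\sum_{\tau:S_t\to v}\beta_\tau\ge H(K_v\mid Z_t,s_v)+\sum_{\tau:v\to T_t}H(Y_\tau\mid Z_t^\tau,s_v).$$
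Expand each entropy by (7) and keep only the layers with $m_j>t$. For these layers $X_j\subseteq S_t$, and every $v\in X_j$ has $I_j(K_v\mid Z_t,s_v)=H(x_j\mid x_{<j},Z_t,s_v)$. Summing over $v\in S_t$ gives
$$\sum_{\tau:S_t\to S_t}\beta_\tau\ge\sum_{j:\,m_j>t}\Big[e_j(t)+\sum_{v\in X_j}H(x_j\mid x_{<j},Z_t,s_v)\Big].$$
Adding (13) completes the proof. ∎

### Proof of Lemma 6

Write $h=h_j$, and let $c_v$ be the truncated caches for layer $j$. We apply Lemma 3 with
$$e=e_j(i),\qquad \rho_v=H(x_j\mid x_{<j},Z_i,s_v),$$
and with $y$ defined as follows.

Let $\mu$ be the least node with $l_\mu>j$, or $\mu=k$ if there is none. For each transmission $\tau:S_i\to T_i$, assign the amount
$$\eta_\tau=I(c_{u_\tau};Y_\tau\mid x_{<j},Z_i^\tau)$$
to the node $\min(u_\tau,\mu)$. Let $y_v$ be the total assigned to $v$.

If $\eta_\tau$ is assigned to $v$, then $u_\tau\ge v$ and $c_v$ determines $c_{u_\tau}$. Indeed, either $v=u_\tau$, or $v=\mu<u_\tau$ and $c_v=x_{\le j}$. In particular $y_v=0$ for $v\notin X_j$, since $c_v$ is then a function of $x_{<j}$.

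*The hypotheses of Lemma 3.* Because $c_{u_\tau}$ is a function of $x_{\le j}$,
$$I_j(Y_\tau\mid Z_i^\tau)=\eta_\tau+I_j(Y_\tau\mid Z_i^\tau,c_{u_\tau})=\eta_\tau+I_j(Y_\tau\mid Z_i^\tau,s_{u_\tau}).$$
Summing over $\tau$ and using (8) gives $a=y(V)+e=a_j(i)$. If $m_j=1$, then $i=0$ and $a=0$.

For every $B$, (8) also gives
$$y(B)\le\sum_{\tau:S_i\to T_i}I(c_B;Y_\tau\mid x_{<j},Z_i^\tau)=I(c_B;Z_i\mid x_{<j})=a-I_j(Z_i\mid c_B).$$
Thus, for $v\in B\cap X_j$,
$$h(B)-a+y(B)\le h(B)-I_j(Z_i\mid c_B)=H(x_j\mid x_{<j},Z_i,c_B)\le\rho_v\le h(v).$$
This is (5). Lemma 3 now supplies an allocation, and the first two lines of (6) are the first two claims of Lemma 6.

*The range $m_j\le t<k$.* By the third line of (6), it remains to show that every $B\supseteq T_t$ satisfies
$$h(B)+y(B\cap S_t)\le h(T_t)+\Delta_t\,\mathbf 1[j=\lambda_t].\tag{14}$$
If $j<\lambda_t$, then $\mu\le t$. So $y(S_t)=0$, and (14) follows from the monotonicity of $h$.

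Suppose that $j\ge\lambda_t$, so that $c_{T_t}=s_{T_t}$. Amounts assigned to nodes of $S_t$ come from senders in $S_t$. Therefore
$$
\begin{aligned}
y(B\cap S_t)&\le\sum_{\tau:S_t\to T_i}I(c_B;Y_\tau\mid x_{<j},Z_i^\tau)\\
&=\sum_{\tau:S_t\to T_i}I(s_{T_t};Y_\tau\mid x_{<j},Z_i^\tau)+\sum_{\tau:S_t\to T_i}I(c_B;Y_\tau\mid x_{<j},s_{T_t},Z_i^\tau).
\end{aligned}
$$
Extend the second sum to all $\tau:S_i\to T_i$. By (8) and (4), it is at most
$$I(c_B;Z_i\mid x_{<j},s_{T_t})\le H(c_B\mid x_{<j},c_{T_t})=h(T_t)-h(B).$$

If $j>\lambda_t$, then $x_{<j}$ determines $s_{T_t}$, and the first sum vanishes.

If $j=\lambda_t$, then some node $v\in T_t$ has $l_v=j$, so $s_{T_t}$ determines $x_{<j}$. Since $i<t$, the variable $Z_t^\tau$ then determines $(x_{<j},s_{T_t},Z_i^\tau)$. Each term of the first sum therefore satisfies
$$I(s_{T_t};Y_\tau\mid x_{<j},Z_i^\tau)\le\beta_\tau-H(Y_\tau\mid x_{<j},s_{T_t},Z_i^\tau)\le\beta_\tau-H(Y_\tau\mid Z_t^\tau).$$
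These transmissions are among those from $S_t$ to $T_t$, so the first sum is at most $\Delta_t$. This proves (14) and the lemma. ∎
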